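\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Za}{\mathbb{Z}_{[\alpha,\beta]}}

\title{Sharp sweep complexity of regularized coordinate minimization for rank-one quantized matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the worst-case number of sweeps of RQMF, the regularized coordinate minimization method of Lupu, Samoila, Florea and Necoara for quantized matrix factorization. The data form an $m\times n$ matrix with bounded real entries, the alphabet is a fixed integer interval containing $0$ and $1$, and both regularization parameters equal $M$. For rank one we prove that the worst case from the SVD initialization is
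\[
\Theta\!\left(\min\left\{\frac{mn}{M},\ \frac{mn^2}{M^2\log(2m/n)}\right\}\right),
\]
provided $m\ge n$, $\log^3(2m)\le cn$ and $2^{-cn}\le M\le cn$, where $c>0$ is a constant. The first term is the bound given by sufficient descent. Thus, in this range, the descent bound can be improved in order exactly when $M\log(2m/n)/n$ is large. The lower bound holds for every fixed rank. We also construct a real-valued $128\times128$ image on which the unregularized rank-one method, with the default patch size and alphabet, makes more than $6\cdot10^9$ sweeps in exact arithmetic.
\end{abstract}

\section{Introduction}
\noindent Quantized matrix factorization (QMF) approximates a matrix by a product of two thin matrices with bounded integer entries. Ashtari et al.\ \cite{qmf} built an image codec on this model. They stack the patches of an image into a tall matrix, round its truncated singular value decomposition (SVD), and then minimize over one column of a factor at a time. Lupu, Samoila, Florea and Necoara \cite{rqmf} added a proximal term of weight $M$ to each subproblem and called the resulting method RQMF. Both papers stop after ten sweeps in their experiments. We ask how many sweeps can be needed, and how much the proximal term reduces this number.

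\medskip

\noindent The rates in \cite[Theorems 1 and 2]{rqmf} rest on the limiting subdifferential and the Kurdyka--\L{}ojasiewicz property, as in \cite{palm}. They do not answer this question, because every feasible point of QMF is isolated and is therefore stationary. The descent inequality \cite[Lemma 1]{rqmf} does give an answer: at most $O(mn/M)$ sweeps on an $m\times n$ matrix with bounded entries. For this bound to be attained, the total gain must be of order $mn$ while an average sweep changes only a bounded number of entries of the factors.

\medskip

\noindent We know of no earlier lower bound for RQMF. The closest results concern threshold networks and local search. Symmetric networks with unrestricted weights can have exponentially long transients \cite{GolOli}. With unit weights, synchronous majority dynamics can take a number of rounds that is quadratic in the number of vertices, up to logarithmic factors \cite{FKW}. That construction sends many waves along one path, an idea we also use. Kaznatcheev and van Marle \cite{KvM} construct exponentially long ordered ascents that gain exactly one unit per step, with weights that double from level to level up to an additive term. Our counter has weights of the same kind. These constructions have no proximal term. Such a term charges for every change, and on a tall matrix the few entries of the short factor must change, and be charged, many times.

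\medskip

\noindent \textit{Contributions.} We fix the rank, an alphabet $[\alpha,\beta]\cap\mathbb Z$ with $\alpha\le0<\beta$, and a bound $B\ge\beta$ on the real data. For $m\ge n$ put $\ell=\log(2m/n)$. Our results are the following:
\begin{itemize}
\item For rank one and $0<M\le n$, RQMF makes $O(mn^2/(M^2\ell))$ sweeps from any feasible point (Theorem \ref{thm:upper}). This beats the descent bound when $M\ell\gg n$.
\item If $\log^3(2m)\le cn$ and $2^{-cn}\le M\le cn$, the smaller of the two bounds is attained up to a constant, from the SVD initialization and for every fixed rank (Theorem \ref{thm:lower}). In this range the worst case is thus determined for rank one, and for every fixed rank when $M\le n/\ell$. For smaller $M$ it is at least exponential in $n$.
\item For rank one, $8\times8$ patches, the alphabet $[-16,15]$ and $M=0$, a real-valued $128\times128$ image forces at least $3\cdot2^{31}-2$ sweeps (Theorem \ref{thm:image}).
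\end{itemize}
The main new ingredients are an averaging argument over about $\ell$ time scales, and a delay line with about $\ell$ time scales which shows that this argument is sharp.

\medskip

\noindent \textit{Notations.} We write $\Za=[\alpha,\beta]\cap\mathbb Z$ and $q=\beta-\alpha+1$. The map $[\,\cdot\,]_{\Za}$ rounds entrywise to the nearest element of $\Za$, with a fixed rule for ties. The indicator of a statement $E$ is $\ind[E]$, and $\log$ is the binary logarithm. The letter $C$ denotes positive constants that may change between occurrences and depend at most on $\alpha,\beta,B$ and the rank.

\medskip

\noindent \textit{Content.} Section II recalls the method and proves the upper bounds. Section III proves the lower bound, and Section IV gives the example for image compression.

\section{Upper bounds for regularized quantized matrix factorization}
\noindent We first fix the setting and then bound the number of sweeps from above.

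\subsection{Problem formulation}
\noindent Given $Y\in\mathbb R^{m\times n}$ and a rank $d$, the QMF problem is
\begin{equation}\label{eq:qmf}
\min_{U\in\Za^{m\times d},\ V\in\Za^{n\times d}}F(U,V):=\tfrac12\|Y-UV^T\|_F^2 .
\end{equation}
The following assumption is in force throughout.

\begin{assum}\label{ass}
(i) The integers $d\ge1$ and $\alpha\le0<\beta$ and the number $B\ge\beta$ are fixed. (ii) We have $m\ge n\ge d$ and $|Y_{ij}|\le B$ for all $i,j$.
\end{assum}

\noindent The experiments in \cite{qmf,rqmf} correspond to $[\alpha,\beta]=[-16,15]$ and $B=255$.

\subsection{The RQMF algorithm}
\noindent We use one parameter $M\ge0$ for both factors, as in the experiments of \cite{rqmf}. A \emph{sweep} updates the columns $u^{(1)},\dots,u^{(d)}$ of $U$ and then the columns $v^{(1)},\dots,v^{(d)}$ of $V$. With $A^{(s)}=Y-\sum_{t\ne s}u^{(t)}(v^{(t)})^T$, the updates are
\begin{equation}\label{eq:update}
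\begin{aligned}
u^{(s)}&\leftarrow\left[\frac{Mu^{(s)}+A^{(s)}v^{(s)}}{M+\|v^{(s)}\|^2}\right]_{\Za},\\
v^{(s)}&\leftarrow\left[\frac{Mv^{(s)}+(A^{(s)})^Tu^{(s)}}{M+\|u^{(s)}\|^2}\right]_{\Za}.
\end{aligned}
\end{equation}
All quantities take their most recent values, and a column is kept if the denominator vanishes. Each update exactly minimizes $F$ plus $M/2$ times the squared displacement, and this minimization separates over the entries of the column.

\medskip

\noindent The \emph{SVD initialization} is the one specified in \cite{qmf}. If $(\sigma_s,\tilde u_s,\tilde v_s)$ is the $s$th singular triple of $Y$, then
\[
u_0^{(s)}=[\sqrt{\sigma_s}\,\tilde u_s]_{\Za},\qquad v_0^{(s)}=[\sqrt{\sigma_s}\,\tilde v_s]_{\Za}.
\]
We choose the sign so that the entries of $\tilde v_s$ have nonnegative sum. Let $F_k=F(U_k,V_k)$ be the objective after $k$ sweeps. The \emph{number of sweeps} of a run is
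\[
T=\#\{k\ge1:F_k<F_{k-1}\}.
\]

\subsection{Convergence analysis}
\noindent We begin with the bound that follows from \cite[Lemma 1]{rqmf}.

\begin{lem}\label{lem:descent}
If $M>0$, then from any feasible point RQMF reaches a fixed point after $T\le Cmn/M$ sweeps. Moreover, $\sum_k\|U_k-U_{k-1}\|_F^2\le Cmn/M$.
\end{lem}

\begin{proof}
Each update decreases $F$ by at least $M/2$ times its squared displacement, which is an integer. A sweep that does not decrease $F$ therefore starts at a fixed point, and every other sweep gains at least $M/2$. Finally, $0\le F\le Cmn$ on the feasible set.
\end{proof}

\noindent In the rest of this section $d=1$, and the iterates are vectors $u_k,v_k$. Put $\rho_k=\|u_k-u_{k-1}\|_1$, and let $\nu(s,t)$ be the number of $k\in[s,t]$ with $v_k\ne v_{k-1}$. The next lemma removes from the descent inequality the part that is spent on moving $u$.

\begin{lem}\label{lem:window}
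Let $d=1$. For $1\le s\le t$,
\[
\tfrac M2\,\nu(s,t)\le F(u_t,v_{s-1})-F(u_t,v_t)+Mq\rho_s .
\]
\end{lem}

\begin{proof}
Fix a row $i$. Let $\phi$ be its contribution to $F(\cdot,v_{s-1})$, and put $a=u_{s,i}$ and $\Delta=|u_{s,i}-u_{s-1,i}|$. Optimality of $a$ gives $\phi(a\pm1)-\phi(a)\ge-\frac M2(1+2\Delta)$ whenever $a\pm1$ is feasible. Since $\phi$ is convex, every feasible $a'$ satisfies
\[
\phi(a')-\phi(a)\ge-\tfrac M2|a'-a|-Mq\Delta .
\]
Summing over the rows, we get
\[
F(u_t,v_{s-1})\ge F(u_s,v_{s-1})-\tfrac M2\|u_t-u_s\|_1-Mq\rho_s .
\]
The descent inequalities for the updates between $(u_s,v_{s-1})$ and $(u_t,v_t)$, together with integrality, give
\[
F(u_s,v_{s-1})-F(u_t,v_t)\ge\tfrac M2\big(\|u_t-u_s\|_1+\nu(s,t)\big).
\]
Adding the last two inequalities proves the claim.
\end{proof}

\begin{thm}\label{thm:upper}
Let Assumption \ref{ass} hold with $d=1$, let $0<M\le n$, and put $\ell=\log(2m/n)$. From any feasible point,
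\[
T\le C\min\left\{\frac{mn}{M},\ \frac{mn^2}{M^2\ell}\right\}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:descent} we only need the second bound, and we may assume $\ell\ge32$. The same lemma gives $\sum_k\rho_k\le\Lambda:=Cmn/M$, where we take $C\ge1$, so that $\Lambda\ge m$.

\emph{Choice of a scale.} Put $f_j(u,a)=\frac12\sum_i(Y_{ij}-u_ia)^2$ and
\[
g_t(j,a)=f_j(u_t,a)-f_j(u_t,v_{t,j}),\qquad a\in\Za .
\]
Suppose that $2\le s\le t$, $X\ge n$ and $\sum_{k=s}^t\rho_k\le X$. Optimality of $v_{s-1}$ gives
\[
f_j(u_{s-1},v_{s-1,j})-f_j(u_{s-1},v_{t,j})\le Mq^2/2 .
\]
On the feasible set, $f_j$ is $C$-Lipschitz in $u$ for the $1$-norm. As $\|u_t-u_{s-1}\|_1\le X$ and $M\le X$, there is a constant $C_1$ with $g_t(j,v_{s-1,j})\le C_1X$ for all $j$. Lemma \ref{lem:window} then yields
\begin{equation}\label{eq:nu}
\nu(s,t)\le 2\Gamma_t(X)/M+2q\rho_s,
\end{equation}
where
\[
\Gamma_t(X)=\sum_{j,a}g_t(j,a)\,\ind[0<g_t(j,a)\le C_1X].
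\]
Sum $\Gamma_t(X)/X$ over all powers of two $X$. Each of the $nq$ pairs $(j,a)$ contributes a geometric series with sum at most $2C_1$. The interval $[n\ell^2,m]$ contains at least $\ell/2$ powers of two. Hence for every $t$ there is $X_t\in[n\ell^2,m]$ such that
\begin{equation}\label{eq:scale}
\Gamma_t(X_t)\le 4C_1nqX_t/\ell .
\end{equation}

\emph{Covering the run.} Partition $\{1,\dots,T\}$ into intervals, working from right to left. The interval with right end $t$ is the shortest $[r,t]$ with $\sum_{k=r}^t\rho_k>X_t$, or $[1,t]$ if there is none. The numbers $X_t$ of these intervals sum to at most $\Lambda+m\le2\Lambda$.

Call sweep $k$ \emph{light} if $\rho_k\le\ell$. In an interval $[r,t]$, apply \eqref{eq:nu} and \eqref{eq:scale} with $s$ the first light sweep in $(r,t]$, if there is one. The number of light sweeps in $[r,t]$ that change $v$ is then at most
\[
1+\frac{8C_1nqX_t}{M\ell}+2q\ell\le C\frac{nX_t}{M\ell},
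\]
because $X_t\ge\ell^2$ and $M\le n$. At most $\Lambda/\ell$ sweeps are not light. In total, at most $Cn\Lambda/(M\ell)$ sweeps change $v$.

While $v$ stays fixed, each entry of $u$ iterates a fixed map on $\Za$, and every move strictly decreases the contribution of its row. So at most $q-1$ consecutive sweeps among the first $T$ leave $v$ unchanged. Since $n\Lambda/(M\ell)\ge1$, we conclude that $T\le Cn\Lambda/(M\ell)$.
\end{proof}

\section{A matching lower bound using threshold networks}
\noindent We first show that RQMF can simulate a threshold network. We then build a network from two parts. A delay line makes about $m/(1+M\ell/n)$ sweeps each time it is started, and a counter starts it about $n/M$ times.

\subsection{Simulation of a network by RQMF}
\noindent A \emph{network} has row units $x_i\in\{0,1\}$, column units $y_j\in\{0,1\}$, real couplings $J_{ij}$, real biases $e_i,e'_j$ and a threshold $\theta\ge0$. The \emph{fields} of row unit $i$ and column unit $j$ are
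\[
e_i+\sum_jJ_{ij}y_j\qquad\text{and}\qquad e'_j+\sum_iJ_{ij}x_i .
\]
The \emph{pressure} on a unit is its field if the unit is off (state $0$), and minus its field if it is on. When a unit is updated, it flips if and only if its pressure exceeds $\theta$. A sweep updates all row units and then all column units. This is a bidirectional associative memory \cite{Kosko} with hysteresis.

The run starts with all row units off and all column units on. It is \emph{tie-free} if no unit has pressure exactly $\theta$ when it is updated. A sweep is \emph{active} if some unit flips. Multiplying the couplings, biases and threshold by one positive number does not change the run.

\begin{lem}\label{lem:embed}
There is $\varepsilon>0$, depending only on $\beta$ and $d$, with the following property. Let $m\ge n$ and $0\le M\le\varepsilon n$. Take a network with threshold $M/2$ and a tie-free run, which has $1\le m'\le\varepsilon m$ row units and $1\le n'\le\varepsilon n$ column units and satisfies
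\[
|J_{ij}|\le\tfrac14,\qquad |e_i|\le\varepsilon n,\qquad |e'_j|\le\varepsilon m .
\]
Then there is $Y\in[0,\beta]^{m\times n}$ for which, from the SVD initialization, $T$ is at least the number of active sweeps.
\end{lem}

\begin{proof}
Put $R=\lfloor m/(2d)\rfloor$ and $Q=\lfloor n/(2^{16}\beta^2d)\rfloor$. All estimates below hold for small $\varepsilon$; note that $n\ge1/\varepsilon$. The \emph{main block} has one row or column for each unit, together with $R$ \emph{pinned} rows and $Q$ \emph{pinned} columns. Its entries are:
\begin{itemize}
\item $\beta-\frac12+J_{ij}$ in the row of unit $i$ and the column of unit $j$;
\item $\beta-\frac12+e'_j/R$ in a pinned row and the column of unit $j$;
\item $\frac\beta2+\frac1{\beta Q}\big(e_i-(\beta-1)\sum_jJ_{ij}-\frac{n'\beta(\beta-1)}2\big)$ in the row of unit $i$ and a pinned column;
\item $\beta$ in a pinned row and a pinned column.
\end{itemize}
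They all lie in $[\beta/4,\beta]$. Let $Y$ be block diagonal, padded with zeros. Its blocks are the main block and, for $1\le s<d$, an $(R-s)\times Q$ block with all entries equal to $\beta$.

\emph{Initialization.} The largest singular value of the main block is at least $\beta\sqrt{RQ}$. Its pinned corner has rank one, so its second singular value is at most
\[
\beta\sqrt{(R+m')(Q+n')-RQ}<\beta\sqrt{(R-d)Q}.
\]
Thus the $d$ leading singular values of $Y$ are simple, and each block supplies one of them.

Consider any block, of size $m_1\times n_1$. We have $m_1/n_1>2^{12}\beta^2$. Its leading singular value $\sigma$ lies between $\frac\beta4\sqrt{m_1n_1}$ and $\beta\sqrt{m_1n_1}$. Its leading singular vectors are positive, and by the singular vector equations any two entries of one vector are within a factor $4$. Hence
\begin{align*}
\sqrt\sigma\,\tilde u_i&\le4\sqrt\beta\,(n_1/m_1)^{1/4}<\tfrac12,\\
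\sqrt\sigma\,\tilde v_j&\ge\tfrac18\sqrt\beta\,(m_1/n_1)^{1/4}>\beta .
\end{align*}
So $U_0=0$, and each column of $V_0$ equals $\beta$ on its block and $0$ elsewhere. By \eqref{eq:update}, each pair $(u^{(s)},v^{(s)})$ remains supported on its block and runs the rank-one method there.

\emph{Dynamics on the main block.} We claim that after every update the pinned rows have $u_i=1$, the pinned columns have $v_j=\beta$, and the other entries are $u_i=x_i$ and $v_j=\beta-1+y_j$. We argue by induction. Each unrounded value in \eqref{eq:update} is a convex combination of the old value and the \emph{target} $(Yv)_i/\|v\|^2$ or $(Y^Tu)_j/\|u\|^2$.

Row targets lie in $[0,(Q+n')/Q]\subset[0,\frac32)$, so $u_i$ stays in $\{0,1\}$. Changing $u_i$ from $0$ to $1$ decreases $F$ by $\sum_j(Y_{ij}v_j-v_j^2/2)$. For a pinned row this is at least $(Q-n')\beta^2/2>M/2$. For the row of a unit it equals the field of that unit, because
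\[
(\beta-\tfrac12)v-\tfrac12v^2=\tfrac12\beta(\beta-1)\quad\text{for }v\in\{\beta-1,\beta\}.
\]

A column target is the mean of that column over the rows with $u_i=1$. For a pinned column it is at least $\beta R/(R+m')>\beta-\frac12$. For the column of a unit it lies in $[\beta-1,\beta]$. Changing such a $v_j$ from $\beta-1$ to $\beta$ decreases $F$ by $\sum_iu_i(Y_{ij}-\beta+\frac12)$, which is again the field.

A change by one costs $M/2$ in the proximal term, so it occurs exactly when the pressure exceeds $M/2$. This proves the claim. Every flip strictly decreases $F$.
\end{proof}

\subsection{A counter with small losses}
\noindent In this subsection and the next, all constants are absolute. We arrange the units in \emph{groups}. A \emph{total coupling} $W$ between groups of sizes $a$ and $b$ means a coupling $W/(ab)$ for each pair of their units. Total biases are shared equally as well. The units of a group then always agree, and the group flips when its total pressure exceeds $\theta$ times its size.

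We specify a row group by its total field $\Phi$, an affine function of the states of the column groups. If the row group is off, it exerts no pressure. If it is on, the total pressure it exerts on a column group is the change in $\Phi$ that flipping that group would cause.

\begin{lem}\label{lem:gear}
Let $h\in\{4,8\}$, with indices taken modulo $h$. Let $\omega_0,\dots,\omega_{h-1}$ be distinct states of at most three column groups, where $\omega_{t+1}$ arises from $\omega_t$ by flipping group $j_t$. Let $a\ge1$ be an integer, let $K>0$, and let $\pi_0,\dots,\pi_{h-1}$ have sum $-4ha$.

One can attach $h$ row groups of size $a$ with the following property. If the columns are in state $\omega_t$, then after a row update with threshold $\theta\in[0,1]$ these groups exert total pressure $\pi_t$ on $j_t$ and at most $-K$ on each of the other column groups. The field of each attached unit has absolute value at least $2$. All total couplings and biases have absolute value at most $C(K+a+\sum_t|\pi_t|)$.
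\end{lem}

\begin{proof}
The condition on the sum lets us choose $w_t$ with $w_t-w_{t-1}=4a+\pi_t$ and $\min_tw_t=K$. Give row group $t$ the total field
\begin{align*}
\Phi_t(y)={}&2a+w_t\ind[y_{j_t}=\omega_{t+1,j_t}]\\
&-(w_t+4a)\sum_{j\ne j_t}\ind[y_j\ne\omega_{t,j}].
\end{align*}
This is at least $2a$ at $\omega_t$ and $\omega_{t+1}$, and at most $-2a$ elsewhere. In state $\omega_t$, a row update therefore leaves exactly groups $t-1$ and $t$ on.

The states are distinct, so $j_t\ne j_{t-1}$. The pressure on $j_t$ is thus $w_t-(w_{t-1}+4a)=\pi_t$. On any other column group, row group $t$ exerts $-(w_t+4a)$, and row group $t-1$ exerts a negative pressure.
\end{proof}

\noindent We call these row groups a \emph{gear} of strength $K$. In state $\omega_t$ the gear \emph{permits} $j_t$ and \emph{blocks} its other column groups. We always take $\omega_0=(1,\dots,1)$ and describe the cycle by the word $j_0,\dots,j_{h-1}$.

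Given integers $m_*\ge n_*\ge1$ and $L\ge1$, put for $0\le k\le L$
\begin{gather*}
a_k=\lceil m_*2^{(k-L)/2}\rceil,\qquad b_k=\lceil n_*2^{(k-L)/2}\rceil,\\
\lambda_k=(46\cdot2^k-20)m_* .
\end{gather*}
Then $a_k,b_k\le m_*$, $\lambda_0=26m_*$ and $\lambda_{k+1}=2\lambda_k+20m_*$.

The \emph{counter} has column groups $z_0,\dots,z_L$ and $s_0,\dots,s_{L-1}$, where $z_k$ and $s_k$ have size $b_k$. The only column bias is a total bias $-\lambda_L$ on $z_L$. For $0\le k<L$, gear $k$ has row groups of size $a_k$ and strength $2\lambda_{k+1}$. Its word is the three-bit Gray code
\[
z_k,\ s_k,\ z_k,\ z_{k+1},\ z_k,\ s_k,\ z_k,\ z_{k+1}.
\]
Its pressures on a permitted group are $\lambda_k$ for $z_k$, $2m_*$ for $s_k$, and $-(2\lambda_k+2m_*+16a_k)$ for $z_{k+1}$. Along the word they sum to $-32a_k$, as required.

\begin{lem}\label{lem:counter}
For every $\theta\in[0,1]$ the run of the counter is tie-free, and $z_0$ flips exactly $3\cdot2^L-2$ times. The counter has at most $C(m_*+L)$ row units and $C(n_*+L)$ column units, and
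\begin{equation}\label{eq:sizes}
|J_{ij}|\le\frac{C2^L}{n_*},\qquad|e_i|\le C2^L,\qquad|e'_j|\le\frac{C2^Lm_*}{n_*}.
\end{equation}
\end{lem}

\begin{proof}
A group blocked by some gear has negative total pressure, and so does $z_L$ once it is off. Any other group is permitted by all its gears, and its total pressure is at least $2m_*$. For $z_{k+1}$ this follows from
\[
\lambda_{k+1}-(2\lambda_k+2m_*+16a_k)\ge2m_* .
\]
Such a group flips. Hence there are no ties, and every gear follows its word, advancing by at most one letter per sweep.

Let $N_k$ be the number of flips of $z_k$. Then $N_L\le1$ and $N_k\le2N_{k+1}+2$, so the gears eventually stop. At that time gear $0$ permits neither $z_0$ nor $s_0$, so it permits $z_1$. Then gear $1$ permits neither $z_1$ nor $s_1$, and so on. Finally gear $L-1$ permits $z_L$, which must already be off. Thus $N_L=1$. Each gear $k$ stops just before a letter $z_{k+1}$, so $N_k=2N_{k+1}+2$, and $N_0=3\cdot2^L-2$.

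The numbers of units are bounded by geometric sums. The total couplings and biases of gear $k$ are at most $Cm_*2^k$. Together with $a_kb_k\ge m_*n_*2^{k-L}$ and $b_L=n_*$, this gives \eqref{eq:sizes}.
\end{proof}

\subsection{A delay line with many time scales}
\noindent The delay line will have many more stages than column units. Each stage must recognize its own time from the state of the columns, and must use the same couplings to push the columns to their next state. The following sequences make this possible.

Let $P\ge32$ be a power of two and put $H=P/16$. A \emph{clock} of scale $p\in\{P,2P,4P,\dots\}$ is a partition of $\mathbb Z$ into intervals of length $p$, with a sequence $y(t)\in\{0,1\}$ that is constant on each interval. Let $a(t)\in\{0,\dots,p-1\}$ be the position of $t$ in its interval. Put $\chi^0(t)=1$ if $a(t)<p/2$, and $\chi^0(t)=-1$ otherwise.

Define $\chi(t)=0$ if $p/2-H\le a(t)<p/2$ and $y$ takes a different value on the next interval. In all other cases define $\chi(t)=\chi^0(t)$. The sum of $\chi$ over an interval is $-H$ if $y$ changes at its end, and $0$ otherwise. The sum over any proper initial part of an interval is at least $-(H-1)$.

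\begin{lem}\label{lem:clocks}
Let $D,N\ge1$ be integers such that
\begin{equation}\label{eq:clockcond}
N\le2^{D-2}P,\qquad P>128D\ln\big(2(N+1)^2\big).
\end{equation}
There are $(64D+1)P$ clocks $y_j$ with $y_j(0)=1$ for which
\[
S(t,r):=\sum_j\chi_j(t)\,\ind[y_j(r)\ne y_j(t)],\qquad0\le r,t\le N,
\]
satisfies $|S(t,r)|\le70P$ always, and $S(t,r)\ge1$ when $r<t$.
\end{lem}

\begin{proof}
Take $P$ deterministic clocks of scale $P$, one for each offset of the partition, whose values alternate between intervals. For each $p\in\{P,2P,\dots,2^{D-1}P\}$ take $64P$ independent random clocks of scale $p$. Each has a uniform offset and independent uniform values on its intervals.

Suppose first that $1\le t-r\le P/4$. If $y_j(r)\ne y_j(t)$, then $t$ has position less than $P/4$ in its interval, so $\chi_j(t)=1$. The deterministic clock that has an interval starting at $t$ is of this kind. Thus $S(t,r)\ge1$ for every outcome.

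In general put $\tau=|t-r|$ and $\psi(x)=\max\{0,\min\{x,1-x\}\}$. For $r<t$, the two times lie in different intervals exactly when $a(t)<\tau$. For $r>t$ this happens exactly when $a(t)\ge p-\tau$. A random clock of scale $p$ therefore has
\[
\mathbb E\,\chi^0(t)\ind[y(r)\ne y(t)]=\tfrac12\operatorname{sign}(t-r)\,\psi(\tau/p).
\]
Replacing $\chi^0$ by $\chi$ changes this by at most $\Pr[\chi(t)=0]=H/(2p)$. Over all scales these errors sum to at most $1/16$. Moreover, $\sum_p\psi(\tau/p)\le2$.

Let $S'$ be the part of $S(t,r)$ due to the random clocks. We have shown that $|\mathbb ES'|\le68P$. If $t-r>P/4$, the first condition in \eqref{eq:clockcond} provides a scale with $\tau/p\in[\frac14,\frac12]$. Hence in that case
\[
\mathbb ES'\ge64P\left(\tfrac18-\tfrac1{16}\right)=4P .
\]

By Hoeffding's inequality \cite{Hoe}, a sum of $k$ independent variables in $[-1,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2k)}$. So $|S'-\mathbb ES'|>P$ has probability at most $2e^{-P/(128D)}$. By \eqref{eq:clockcond}, some outcome avoids this event for all pairs $(t,r)$. The deterministic clocks contribute at most $P$ in absolute value, and both bounds follow.

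Finally, replacing $y_j$ by $1-y_j$ changes neither $\chi_j$ nor $S$, so we may arrange that $y_j(0)=1$.
\end{proof}

\noindent We now turn the clocks into a delay line and attach it to the counter.

\begin{lem}\label{lem:network}
There is an absolute constant $C_0\ge1$ with the following property. Let $m_*\ge n_*\ge C_0\log^3(2m_*)$, with $m_*,n_*$ integers, and let $n_*2^{-n_*}\le\mu\le n_*/2$. Put $\ell_*=\log(2m_*/n_*)$. There is a network with threshold $1$, at most $C_0m_*$ row units and at most $C_0n_*$ column units, such that
\[
|J_{ij}|\le C_0/\mu,\quad|e_i|\le C_0n_*/\mu,\quad|e'_j|\le C_0m_*/\mu .
\]
Its run is tie-free, and the number of active sweeps is at least
\[
\frac{m_*n_*}{C_0\,\mu\,(1+\mu\ell_*/n_*)} .
\]
\end{lem}

\begin{proof}
\emph{Parameters.} Put $D=\lceil2\ell_*\rceil+20$, and let $P$ be the largest power of two not exceeding $n_*/(65D)$. Put
\[
G=2^{13}+\lceil\mu/P\rceil,\quad N=\lfloor m_*/G\rfloor,\quad L=\lfloor\log(n_*/\mu)\rfloor .
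\]
Then $1\le L\le n_*$, $G\le C(1+\mu\ell_*/n_*)$ and
\[
2^{D-2}P\ge n_*2^D/(520D)\ge m_*\ge N .
\]
If $C_0$ is large, the hypothesis on $n_*$ gives $P\ge32$, $G\le m_*$ and the second condition in \eqref{eq:clockcond}. Take the clocks of Lemma \ref{lem:clocks}; there are at most $n_*$ of them. Put $\xi_j(t)=2y_j(t)-1$ and $\gamma=2/(H-1)\le64/P$. Then
\begin{equation}\label{eq:gamma}
\gamma\le2,\qquad\gamma|S(t,r)|\le4480<G-2 .
\end{equation}

\emph{Construction.} Start from the counter with parameters $m_*,n_*,L$. Add a column group $o$ of size $b_0$ with zero bias, and one column unit $y_j$ for each clock. Define
\[
g_j(t)=\gamma\,\xi_j(t)\Big(\frac H2+\sum_{r=t-a_j(t)}^{t-1}\chi_j(r)\Big),
\]
where $a_j(t)$ is the position of $t$ in its interval for clock $j$. Give unit $y_j$ the bias $g_j(0)$. Then add the following row groups.
\begin{itemize}
\item For $0\le t<N$, \emph{stage} $t$ has size $G$ and total field
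\begin{align*}
&G+\frac\gamma2+\gamma\sum_j\chi_j(t)\xi_j(t)\big(y_j-y_j(t)\big)\\
&\qquad-4Gz_0+\ind[t=N-1]\,(1-o).
\end{align*}
\item The \emph{reset group} has size $n_*$ and total field
\[
5n_*(2z_0-1)+3\sum_jy_j .
\]
\item The \emph{base gear} has word $z_0,o,z_0,o$, row groups of size $a_0$ and strength $2\lambda_0$. Its pressures are $\pi,\ b_0-\frac12,\ \pi,\ 2b_0$, where $\pi=-(16a_0+3b_0-\frac12)/2\in[-10m_*,0]$.
\end{itemize}

\emph{The clock units.} The values of the sum of $\chi_j$ over whole intervals give, for every $t$,
\[
g_j(t+1)=g_j(t)+\gamma\chi_j(t)\xi_j(t).
\]
Hence unit $y_j$ has field $g_j(t+1)$ when the reset group is off and exactly the stages $0,\dots,t$ are on. The bound on partial sums of $\chi_j$ gives
\begin{equation}\label{eq:stay}
\xi_j(t)g_j(t)\ge-\frac{H-2}{H-1}>-1\quad\text{for all }t .
\end{equation}
At the first point of an interval, $\xi_j(t)g_j(t)=H/(H-1)>1$. So a unit in state $y_j(t)$ with field $g_j(t+1)$ moves to state $y_j(t+1)$, without a tie.

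When the reset group is on and all stages are off, the field is $g_j(0)+3>2$. The unit then takes the state $y_j(0)=1$.

\emph{The stages and the reset group.} The total field of the reset group is at least $5n_*$ if $z_0=1$, and at most $-2n_*$ if $z_0=0$. So this group copies $z_0$. If the clock units are in state $y(r)$, with $0\le r\le N$, then stage $t$ has total field
\[
G+\frac\gamma2-\gamma S(t,r)-4Gz_0+\ind[t=N-1]\,(1-o).
\]
By \eqref{eq:gamma}, this is less than $-G$ if $z_0=1$, and positive if $z_0=0$. When $(z_0,o)=(0,1)$, it is less than $G$ for $r<t$ and greater than $G$ for $r=t$.

\emph{The groups $z_0$ and $o$.} The stages and the reset group exert on $z_0$ a total pressure of absolute value at most $4GN+10n_*\le14m_*$. If gear $0$ and the base gear both permit $z_0$, its total pressure is at least $(26-10-14)m_*>b_0$. If either blocks it, the pressure is at most $(26-52+14)m_*<0$. Thus $z_0$ flips exactly when both of its gears permit it.

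The group $o$ has negative pressure when blocked. When it is permitted to turn off, its total pressure is $b_0+\frac12$ if stage $N-1$ is on, and $b_0-\frac12$ otherwise. When it is permitted to turn on, we have $z_0=1$. All stages are then off, and its pressure is $2b_0$.

\emph{The run.} These facts show that the run is tie-free and repeats the following cycle.
\begin{enumerate}
\item While $(z_0,o)=(1,1)$, the stages are off and the clock units are in state $y(0)$.
\item After $z_0$ turns off, the stages turn on in order, one per sweep, and the clock units pass through $y(1),\dots,y(N)$. In the $N$th of these sweeps $o$ turns off.
\item The stages stay on and, by \eqref{eq:stay}, the clock units stay at $y(N)$ until $z_0$ turns on.
\item In the next sweep the stages turn off, the clock units return to $y(0)$, and $o$ turns on.
\end{enumerate}
In particular, the base gear never blocks $z_0$ forever. The count in the proof of Lemma \ref{lem:counter} therefore still applies, and $z_0$ turns off $3\cdot2^{L-1}-1\ge2^L$ times. The number of active sweeps is at least $N2^L\ge m_*n_*/(4G\mu)$, which has the claimed order.

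\emph{Sizes.} We added at most $Cm_*$ row units and $2n_*$ column units. The base gear obeys \eqref{eq:sizes}, just as gear $0$ does, and $2^L\le n_*/\mu$. Every other new coupling has absolute value at most
\[
\max\{\gamma/G,\ 10/b_0,\ 3/n_*\}\le64/\mu,
\]
because $PG\ge\mu$ and $b_0\ge n_*2^{-L}\ge\mu$. The other new row biases are at most $5+\gamma n_*/G\le Cn_*/\mu$ in absolute value.

It remains to bound the biases of the clock units, which we do by truncating them. The stages change the field of such a unit by at most $\gamma N$. If $|g_j(0)|>\gamma N+2$, then $g_j(0)>0$ by \eqref{eq:stay}, and the unit is always on. Replacing its bias by $\gamma N+2$ keeps it on and changes nothing else. After this replacement all these biases are at most $\gamma m_*/G+2\le Cm_*/\mu$ in absolute value.
\end{proof}

\subsection{The worst-case number of sweeps}
\noindent Combining the simulation with the two networks gives the main result.

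\begin{thm}\label{thm:lower}
Let Assumption \ref{ass} hold and put $\ell=\log(2m/n)$. There are $c,n_0>0$, depending only on $\beta$ and $d$, such that the following hold for $m\ge n\ge n_0$ and RQMF with the SVD initialization.

\noindent (i) If $\log^3(2m)\le cn$ and $2^{-cn}\le M\le cn$, then for some $Y\in[0,\beta]^{m\times n}$,
\begin{equation}\label{eq:main}
T\ge c\min\left\{\frac{mn}{M},\ \frac{mn^2}{M^2\ell}\right\}.
\end{equation}
This is the worst case up to a constant factor if $d=1$, and also for every fixed $d$ if $M\le n/\ell$.

\noindent (ii) If $0\le M\le2^{-cn}$, then $T\ge2^{cn/2}$ for some $Y\in[0,\beta]^{m\times n}$.
\end{thm}

\begin{proof}
(i) Take $\varepsilon$ from Lemma \ref{lem:embed}, and put
\[
m_*=\lfloor\varepsilon m/C_0\rfloor,\quad n_*=\lfloor\varepsilon n/C_0\rfloor,\quad\mu=2C_0M .
\]
For small $c$ and large $n_0$, Lemma \ref{lem:network} applies and $\ell_*\le2\ell$. Multiply the couplings, biases and threshold of its network by $M/2$. The couplings are now bounded by $1/4$, the row biases by $n_*/4$ and the column biases by $m_*/4$. Lemma \ref{lem:embed} gives a matrix with
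\[
T\ge\frac{mn}{CM(1+M\ell/n)},
\]
and \eqref{eq:main} follows after decreasing $c$. The matching upper bounds are Theorem \ref{thm:upper} and Lemma \ref{lem:descent}.

(ii) Take the counter with $m_*=n_*=1$ and $L=\lfloor cn/2\rfloor$. Multiply its couplings and biases by $\kappa=2^{-L}/C$, with $C$ large enough to bound all of them by $1/4$. By Lemma \ref{lem:counter}, its run is the same for every threshold in $[0,\kappa]$. This interval contains $M/2$ for large $n$. Lemma \ref{lem:embed} gives $T\ge3\cdot2^L-2\ge2^{cn/2}$.
\end{proof}

\begin{remark}
The long runs in (i) also converge slowly in objective value. We have $F_k-F_T\ge M(T-k)/2$ for $k\le T$. If $M\le n/\ell$, then $F_k-F_T\ge c\,mn/4$ for all $k\le T/2$. So the mean squared error per entry stays a constant above its final value for $\Omega(mn/M)$ sweeps. In particular, no rate that tends to zero with $k$ and is independent of $m$ and $n$ can bound this residual.
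\end{remark}

\section{An example in image compression}
\noindent The constants in Theorem \ref{thm:lower} are too poor to say anything about the value $n=64$ used in \cite{qmf,rqmf}. The counter alone, however, fits into this size. A $128\times128$ grayscale image cut into $8\times8$ patches is a $256\times64$ matrix. We allow real pixel values, as \cite{rqmf} does for the luma channel, and we do not center the data.

\begin{thm}\label{thm:image}
Let $d=1$ and $[\alpha,\beta]=[-16,15]$. There is $Y\in[0,255]^{256\times64}$ on which RQMF, started from the SVD initialization and run in exact arithmetic, makes at least $3\cdot2^{31}-2$ sweeps for $M=0$ and for all sufficiently small $M>0$.
\end{thm}

\begin{proof}
The counter with $m_*=n_*=1$ and $L=31$ has $248$ row units and $63$ column units. For small $\kappa>0$, and for $1\le i\le248$ and $1\le j\le63$, put
\begin{align*}
Y_{00}&=255,&Y_{0j}&=\tfrac{15}2+\tfrac{\kappa}{15}e'_j,\\
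Y_{i0}&=\tfrac{15}2+\tfrac{\kappa}{15}e_i,&Y_{ij}&=\tfrac12+\kappa J_{ij}.
\end{align*}
Append seven zero rows, on which $u$ stays zero.

At $\kappa=0$, the matrix $Y^TY$ has rank two. In the orthonormal basis $(1,0,\dots,0)$, $(0,1,\dots,1)/\sqrt{63}$ of its range it equals
\[
\begin{pmatrix}78975&2842.5\sqrt{63}\\2842.5\sqrt{63}&7449.75\end{pmatrix}.
\]
The larger eigenvalue is $\sigma_1^2\in(85497,85498)$. The vector $\sqrt{\sigma_1}\,\tilde v_1$ has its entry of index $0$ in $(16.4,16.5)$ and all other entries in $(0.59,0.61)$. By continuity, the initial $v$ is $(15,1,\dots,1)$ for small $\kappa$.

Let $M=0$, so that the initial $u$ plays no role. Suppose $v=(15,y)$, where $y$ is binary with $t\le63$ ones. As $\kappa\to0$, the unrounded update of row $0$ tends to
\[
\frac{3825+7.5\,t}{225+t}>14.9,
\]
so this entry becomes $15$. For $1\le i\le248$ the unrounded update is
\[
\frac12+\frac{\kappa}{\|v\|^2}\Big(e_i+\sum_jJ_{ij}y_j\Big)\in(0,1),
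\]
so $u_i$ follows row unit $i$ with threshold $0$. Exactly two row units of each gear are then on, $62$ in all. The same computation with $t=62$ applies to the update of $v$.

Hence RQMF simulates the counter, and Lemma \ref{lem:counter} gives the bound. The run has finitely many distinct steps and no rounding ties. It is therefore unchanged for all sufficiently small $M>0$.
\end{proof}

\section{Conclusions}
\noindent For bounded real data, a fixed alphabet containing $0$ and $1$, and the range of $m,n,M$ in Theorem \ref{thm:lower}(i), we have determined the worst-case number of sweeps of rank-one RQMF up to a constant factor. It decreases like $1/M$ until $M$ is of order $n/\log(2m/n)$, and like $1/M^2$ afterwards. Below this transition the descent bound is sharp for every fixed rank. Above it, our bounds for ranks $d\ge2$ differ by a factor of at most $C\log(2m/n)$, and we leave that case open. The hard instances are designed ones, and do not contradict the fast convergence observed on natural images.

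\end{document}
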